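# Robust learning of Bayesian networks: polynomial time costs a factor $\sqrt d$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the approximation factor achievable in polynomial time for learning a Bayesian network with a known graph from corrupted samples. With unlimited computation, an $\epsilon$ fraction of outliers causes total variation error $O(\epsilon)$. Known efficient algorithms approach this rate only under assumptions on the conditional probability tables. For arbitrary tables on $d$ nodes, the empirical estimator has error $O(\epsilon d)$.

We give a polynomial-time proper learner with error $\tilde O(\epsilon\sqrt d)$ for every graph, alphabet and table. We then show that the exponent $1/2$ is optimal, even for improper learners. The lower bound holds unconditionally for statistical query algorithms, and for all polynomial-time algorithms under the sparse LPN assumption.

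The construction has two further consequences. Under the same assumption, no polynomial-time algorithm has dimension-free error $\epsilon^{1-o(1)}$, even on binary networks of degree three. When every parent configuration has probability at least $\alpha$, the factor $\alpha^{-1/2}$ in the best known guarantee has the optimal exponent among efficient statistical query algorithms.

## 1 Introduction and main results

We consider the task of fitting a Bayesian network to data that contain outliers. The graph is known, and the conditional probability tables are to be estimated.

**Problem 1.1 (Robust learning on a known graph).** We are given a directed acyclic graph on $d$ nodes, each with a finite alphabet. Let $m$ be the total number of entries in its tables. Samples are drawn from an unknown network $P$ on this graph, and an adversary replaces an $\epsilon$ fraction of them. In time $\mathrm{poly}(m/\epsilon)$, output a distribution $\hat P$ with $\mathsf{TV}(\hat P,P)$ as small as possible.

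Without the time limit, a minimum distance estimator achieves error $O(\epsilon)$ (Yatracos, 1985). For Gaussians, efficient algorithms come within logarithmic factors of this rate (Diakonikolas et al., 2016).

For Bayesian networks, comparable results need two assumptions. Suppose the network is binary, all table entries lie in $[c,1-c]$, and every parent configuration has probability at least $\alpha$. When $\epsilon$ is small relative to $\alpha$ and $c$, Cheng et al. (2018) obtain error $\tilde O(\epsilon/(\alpha c))$, and Cheng and Lin (2021) improve this to $\tilde O(\epsilon/\sqrt{\alpha c})$.

A single rare configuration makes these guarantees vacuous. Neither assumption is needed statistically, which leaves open what an efficient algorithm can do without them. To our knowledge, the best general bound that is nearly linear in $\epsilon$ is $O(\epsilon d)$, attained by the empirical tables. We improve it quadratically in $d$ (formal version Theorem 2.2).

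**Theorem 1.1 (Informal).** *A polynomial-time algorithm learns every Bayesian network on a known graph to error $O(\epsilon\sqrt d\,\log^{3/2}(2d/\epsilon))$.*

Experience with other robust estimation problems suggests that a better algorithm would remove the factor $\sqrt d$. Our second result shows that it cannot be removed (formal versions Theorems 4.1 and 4.2).

**Theorem 1.2 (Informal).** *For every $\eta>0$, no efficient statistical query algorithm guarantees error $\epsilon\,d^{1/2-\eta}$. Under the sparse LPN assumption, no polynomial-time algorithm does. This holds even when $\hat P$ need not be a Bayesian network.*

The hard instances have in-degree $O(\log d)$, and $\epsilon$ can be an inverse polynomial in $d$. Logarithmic factors in $1/\epsilon$ therefore cannot account for the gap. The same construction explains the assumptions in earlier work (Corollary 4.1 and Theorem 4.2).

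**Theorem 1.3 (Informal).** *Under sparse LPN, no polynomial-time algorithm has dimension-free error $\epsilon^{1-o(1)}$ on binary networks of degree three. For binary networks with entries in $[1/3,2/3]$ and parent configurations of probability at least $\alpha$, no efficient statistical query algorithm guarantees error $\epsilon\,\alpha^{-1/2+\eta}$.*

Thus the dependence on $\alpha$ in Cheng and Lin (2021) has the right exponent.

### 1.1 An efficient algorithm from reweighted residuals

Fix candidate tables $\theta$, and let $\theta^*$ be the true ones. A sample visits one row in each of the $d$ tables. Its *residual* records the observed symbols minus the predicted probabilities on those rows. Against a test vector with bounded entries, the residual of a clean sample at $\theta^*$ has size about $\sqrt d$, whereas that of an outlier can have size $d$. We use a convex program to shrink residuals to the smaller scale.

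When $\theta$ is wrong, clean samples can also have large residuals. These samples carry the information needed to correct $\theta$, so we cannot simply discard them. A logarithmic penalty on the weights preserves enough of their contribution. The reweighted residual $g(\theta)$ then satisfies

$$\langle g(\theta),v\rangle\ \ge\ \tfrac18\,\mathsf{TV}(P_\theta,P_{\theta^*})-\tilde O(\epsilon\sqrt d),$$

where $v$ is a smoothed sign of $\theta^*-\theta$.

This inequality is a variant of the generalized quasi-gradient condition of Zhu et al. (2020), who minimize non-convex objectives by descending along such vector fields. We use their scheme with a smoothed $\ell_1$ potential.

### 1.2 Hard instances from rare samples

Suppose a hidden set of table rows is slightly biased. A typical sample visits few of these rows, but a rare sample visits a large number $H$ of them. Cancelling a bias $\kappa$ on $H$ coins in one sample costs only about $\kappa\sqrt H$ in total variation. Cancelling it on $H$ coins in different samples costs about $\kappa H$. An adversary therefore saves a factor $\sqrt H$ by acting on rare samples.

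To defeat an efficient learner, the cancellation must also hold for all correlations of low degree. We achieve this by polynomial interpolation on one block. A truncated tensor power then makes the saving polynomial in $1/\epsilon$. Appendix A describes the origins of these tools.

### 1.3 Notation and the corruption model

Nodes $j\in[d]$ are in topological order, and $\pi_j(x)$ is the configuration of the parents of $j$ in $x$. A vector $\theta\in\mathbb R^m$ of *tables* has one *row* $\theta_{j,\pi}$ for each node and parent configuration. Each row is a probability vector, and

$$P_\theta(x)=\prod_j\theta_{j,\pi_j(x)}(x_j).$$

The upper bound holds in the strong contamination model: the adversary sees $N$ independent samples and replaces at most $\epsilon N$ of them.

The lower bounds use an oblivious adversary. The learner receives independent samples from a fixed $Q$ with $\mathsf{TV}(Q,P)\le\epsilon$, and must succeed with probability $2/3$. A strong adversary with budget $2\epsilon$ can simulate this with high probability.

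An improper polynomial-time learner outputs a circuit that samples from $\hat P$. A statistical query (SQ) learner (Kearns, 1998) submits functions $\phi$ with $|\phi|\le1$ and receives $\mathbb E_Q[\phi]$ up to a tolerance $\tau$. Its computation and output are unrestricted. We do not track the rounding of real numbers to polynomially many bits.

## 2 Arbitrary tables: a quasi-gradient algorithm

In this section we prove Theorem 1.1. We first record the properties of the clean data that we need, then construct the quasi-gradient, and finally descend along it. Throughout, $\epsilon\in(0,1/2)$ and

$$\lambda=\sqrt{32\,d\ln(4d/\epsilon)},\qquad\text{so that }\lambda^2\ge4d\text{ and }\lambda\ge2 .$$

### 2.1 Residuals of the clean samples

Let $r_j(x)\in\mathbb R^m$ equal $e_{x_j}-\theta_{j,\pi_j(x)}$ on the row $(j,\pi_j(x))$ and zero elsewhere, where $e_{x_j}$ is a standard basis vector. Define

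$$r=\sum_j r_j,\qquad A=rr^\top-\sum_j r_jr_j^\top .$$

We write $r_j^*,r^*,A^*$ for the same quantities at $\theta=\theta^*$. The difference $\delta_j=r_j-r_j^*$ is the restriction of $\theta^*-\theta$ to the visited row. Set

$$\delta=\sum_j\delta_j,\qquad D(x)=\|\delta(x)\|_1\le 2d .$$

We measure residuals using the set $\mathcal M=\{M\succeq0:\text{all diagonal entries of }M\text{ are at most }1\}$. For $M\in\mathcal M$, let $\|a\|_M^2=a^\top Ma$. Then $\|a\|_M\le\|a\|_1$, so $\|r_j\|_M\le2$ and $\|r\|_M\le 2d$. Moreover, $vv^\top\in\mathcal M$ for every $v\in[-1,1]^m$.

The next two lemmas are proved in Appendix B.

**Lemma 2.1 (From rows to total variation).** *For all tables $\theta$,*
$$\mathsf{TV}(P_\theta,P_{\theta^*})\le2\,\mathbb E_{P_{\theta^*}}[\min(1,D)].$$

**Lemma 2.2 (Regularity).** *Let $\hat{\mathbb E}$ denote the average over the $N$ samples before corruption. If $N\ge Cm^4\ln(2m/\epsilon)/\epsilon^2$ for a universal constant $C$, then with probability at least $0.99$:*

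1. *the absolute values of the entries of $\hat{\mathbb E}[r^*]$ sum to at most $\epsilon$, and likewise for $\hat{\mathbb E}[A^*]$;*
2. *$\hat{\mathbb E}[\mathbf 1\{\|r^*\|_M>\lambda\}]\le\epsilon/d$ for every $M\in\mathcal M$;*
3. *$\mathbb E_{P_{\theta^*}}[\min(1,D)]\le\hat{\mathbb E}[\min(1,D)]+\epsilon$ for all tables $\theta$.*

We assume these properties for the rest of the section. Let $S$ index the uncorrupted samples, and write

$$\mathbb A[f]=\frac1N\sum_{i\in S}f_i.$$

**Lemma 2.3 (Reweighted clean samples).** *For all tables $\theta$, weights $\omega\in[0,1]^S$, vectors $v\in[-1,1]^m$ and matrices $M\in\mathcal M$,*

$$|\mathbb A[\omega\langle v,r^*\rangle]|\le\lambda\big(3\epsilon+\mathbb A[1-\omega]\big),\tag{1}$$

$$\mathbb A[\omega\langle M,A\rangle]\le\lambda^2\big(5\epsilon+\mathbb A[1-\omega]\big)+\mathbb A[\omega(4\lambda D+D^2)],\tag{2}$$

$$\mathbb A[\omega\langle M,A\rangle]\ge-\lambda^2\big(5\epsilon+\mathbb A[1-\omega]\big)-4\lambda\,\mathbb A[\omega D].\tag{3}$$

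*Proof.* The weighted average $\mathbb A[\omega\,\cdot]$ is obtained from $\hat{\mathbb E}$ by removing mass at most $\epsilon+\mathbb A[1-\omega]$. Call a clean sample *large* if $\|r^*\|_M>\lambda$. Large samples have total mass at most $\epsilon/d$.

For (1), take $M=vv^\top$. The quantity $|\langle v,r^*\rangle|$ is at most $2d$ on large samples and at most $\lambda$ on the others. Hence

$$|\mathbb A[\omega\langle v,r^*\rangle]|\le\epsilon+\lambda(\epsilon+\mathbb A[1-\omega])+2\epsilon,$$

which gives (1). Similarly, $|\langle M,A^*\rangle|$ is at most $4d^2$ on large samples and at most $\lambda^2$ on the others, so

$$|\mathbb A[\omega\langle M,A^*\rangle]|\le\epsilon+\lambda^2(\epsilon+\mathbb A[1-\omega])+4d\epsilon\le\lambda^2(3\epsilon+\mathbb A[1-\omega]).$$

Next, expand

$$\langle M,A-A^*\rangle=\|\delta\|_M^2+2\,\delta^\top Mr^*-\sum_j\big(\|r_j\|_M^2-\|r_j^*\|_M^2\big).$$

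The first term lies in $[0,D^2]$. The second has absolute value at most $2\lambda D$, plus $8d^2$ on large samples. The third has absolute value at most $4D\le2\lambda D$. The extra contribution of large samples is at most $8d\epsilon\le2\lambda^2\epsilon$, which proves (2) and (3). ∎

### 2.2 The reweighted residual is a quasi-gradient

Set

$$B=8\lambda,\qquad\Lambda=100B,\qquad R=50\Lambda,\qquad\text{so that }\ \Lambda^2=2RB.$$

Let $x^1,\dots,x^N$ be the observed samples. Given $\theta$, consider the following program over $w\in[d^{-1/2},1]^N$:

$$\text{minimize}\quad\Phi(w)=X(w)+\frac{\Lambda^2}N\sum_i\ln\frac1{w_i},\qquad X(w)=\max_{M\in\mathcal M}\frac1N\sum_iw_i^2\langle M,A(x^i)\rangle.\tag{4}$$

In the variables $w_i^2$, the objective is convex with a polynomially bounded Lipschitz constant. A semidefinite program supplies its values and subgradients. We can therefore solve (4) to additive error $\epsilon$ in polynomial time. With $w$ such a solution, define

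$$g(\theta)=\frac1N\sum_iw_i\,r(x^i).$$

**Theorem 2.1 (Quasi-gradient inequality).** *Let $\mu=\epsilon/m$, and define $v\in[-1,1]^m$ coordinatewise by*
$$v=\frac{\theta^*-\theta}{\sqrt{(\theta^*-\theta)^2+\mu^2}}.$$
*For all tables $\theta$,*

$$\langle g(\theta),v\rangle\ge\tfrac18\,\mathsf{TV}(P_\theta,P_{\theta^*})-O(\lambda\epsilon\ln(2d)).$$

*Proof.* We first bound the value of (4) using comparison weights. On outliers take $\bar w=d^{-1/2}$. On $S$ take $\bar w=\min(1,\Lambda/D)$, which is feasible because $D\le2d$ and $\Lambda\ge2\sqrt d$.

The outliers contribute at most $4d\epsilon$ to $X(\bar w)$ and at most $\Lambda^2\epsilon\ln d$ to the penalty. Applying (2) with $\omega=\bar w^2$, and using $\Phi(w)\le\Phi(\bar w)+\epsilon$, gives

$$\frac{\Phi(w)}{2R}\le\mathbb A[\mathrm{cost}(D)]+O(\lambda\epsilon\ln(2d)),\tag{5}$$

where

$$\mathrm{cost}(D)=\frac{\bar w^2(4\lambda D+D^2)+\lambda^2(1-\bar w^2)}{2R}+B\ln\frac1{\bar w}.$$

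We now bound the contribution of $S$ to $\langle g,v\rangle$. Since $a^2/\sqrt{a^2+\mu^2}\ge|a|-\mu$ for every real $a$, we have $\langle v,\delta\rangle\ge D-\epsilon$. By (1),

$$\mathbb A[w\langle v,r\rangle]\ge\mathbb A[wD-\lambda(1-w)]-O(\lambda\epsilon).\tag{6}$$

For the outliers, take $M=vv^\top$ and note that $\langle v,r\rangle^2\le\langle M,A\rangle+4d$. Inequality (3), together with $1-w^2\le2(1-w)$ and $w^2\le w$, gives

$$\frac1N\sum_{i\notin S}w_i^2\langle v,r(x^i)\rangle^2\le X(w)+6\lambda^2\epsilon+\mathbb A[2\lambda^2(1-w)+4\lambda wD].$$

Using $|a|\le R/2+a^2/(2R)$ and $R\ge4\lambda$, we obtain

$$\frac1N\sum_{i\notin S}w_i\langle v,r(x^i)\rangle\ge-\frac{X(w)}{2R}-\mathbb A\big[\lambda(1-w)+\tfrac12wD\big]-O(\lambda\epsilon).\tag{7}$$

By definition, $X(w)/(2R)\le\Phi(w)/(2R)-\mathbb A[B\ln(1/w)]$. Combining this with (5)–(7) yields

$$\langle g,v\rangle\ge\mathbb A[\mathrm{gain}(w,D)-\mathrm{cost}(D)]-O(\lambda\epsilon\ln(2d)),\tag{8}$$

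where

$$\mathrm{gain}(w,D)=\tfrac12wD+B\ln\tfrac1w-\tfrac B4(1-w).$$

We claim that $\mathrm{gain}(w,D)-\mathrm{cost}(D)\ge\frac14\min(1,D)$ for all $w\in(0,1]$ and $D\ge0$.

- Suppose $D\le25B$. Then $\bar w=1$, so the cost is at most $D\Lambda/R=D/50$. Since $\ln(1/w)\ge1-w$, the gain is at least $\min(D/2,3B/4)$. The difference is at least $\min(D,B)/4$.
- Suppose $D\ge25B$. Minimizing the first two terms of the gain over $w>0$ shows that it is at least $B\big(\frac34+\ln\frac D{2B}\big)$. The cost is at most $B\big(\frac94+\ln\frac D{25B}\big)$. The difference is at least $B(\ln12.5-1.5)\ge B$.

This proves the claim. Finally, Lemmas 2.1 and 2.2 give $\mathbb A[\min(1,D)]\ge\frac12\mathsf{TV}(P_\theta,P_{\theta^*})-2\epsilon$. Substituting into (8) completes the proof. ∎

### 2.3 Designing the descent algorithm

> **Algorithm 1 (Reweighted residual descent).**
>
> 1. Set $\gamma=\epsilon^2/(md)$ and $L=\lceil m/(\gamma\epsilon)\rceil$. Let $\theta^{(1)}$ have uniform rows.
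> 2. For $t=1,\dots,L$, solve (4) at $\theta^{(t)}$ and set $\theta^{(t+1)}=\theta^{(t)}+\gamma\,g(\theta^{(t)})$.
> 3. Estimate all pairwise total variation distances among the first $L$ networks to within $\epsilon$.
> 4. Return the network with the smallest average estimated distance to these $L$ networks.

Each update replaces a row by a convex combination of that row and standard basis vectors, so all iterates are valid tables. Step 3 is done by sampling, using the identity $\mathsf{TV}(P,P')=\mathbb E_P[(1-P'/P)_+]$.

**Theorem 2.2 (Learning arbitrary networks).** *Given $N\ge Cm^4\ln(2m/\epsilon)/\epsilon^2$ samples under strong $\epsilon$-contamination, Algorithm 1 runs in time $\mathrm{poly}(N)$. With probability at least $0.9$, its output satisfies*

$$\mathsf{TV}(P_{\hat\theta},P_{\theta^*})=O\big(\epsilon\sqrt{d\ln(4d/\epsilon)}\,\ln(2d)\big).$$

*Proof.* Consider the potential

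$$\Psi(\theta)=\sum_{e\in[m]}\Big(\sqrt{(\theta_e^*-\theta_e)^2+\mu^2}-\mu\Big).$$

On valid tables it lies in $[0,m]$. Its gradient is $-v$, and its Hessian is at most $I/\mu$. The vectors $r_j$ have disjoint supports, so $\|g\|_2^2\le2d$. Therefore

$$\Psi(\theta^{(t+1)})\le\Psi(\theta^{(t)})-\gamma\langle g(\theta^{(t)}),v^{(t)}\rangle+\gamma^2d/\mu.$$

Summing over $t$ shows that the average of $\langle g(\theta^{(t)}),v^{(t)}\rangle$ is at most $m/(\gamma L)+\gamma d/\mu\le2\epsilon$. By Theorem 2.1, the average error $\mathcal E$ of the iterates is $O(\lambda\epsilon\ln(2d))$.

Some iterate has error at most $\mathcal E$, and its average distance to the iterates is at most $2\mathcal E$. The returned network thus has average distance at most $2\mathcal E+2\epsilon$. By the triangle inequality, its error is at most $3\mathcal E+2\epsilon$. ∎

## 3 From one block to a hard distribution

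We now construct the small distribution on which all our lower bounds rest. For a vector $z$ of independent bits, we say that a function $f$ has *order at least $t$* if $\mathbb E[f\mid z_I]=0$ for every set $I$ of fewer than $t$ coordinates.

### 3.1 One block

The first lemma says that the low-order part of a sparse random vector can be reproduced by a function with much smaller expected norm.

**Lemma 3.1.** *Let $t\ge1$ and $k\ge36t^4$ be integers, and let $z\in\{0,1\}^k$ have independent $\mathrm{Bernoulli}(1/k)$ entries. There is a decomposition $z=u(z)+\bar u(z)$ such that $u$ has order at least $t$, and*

$$\mathbb E\|\bar u(z)\|_2\le\rho:=\frac{6t^2}{\sqrt k},\qquad\|u(z)\|_1+\|\bar u(z)\|_1\le9k^k\quad\text{for all }z.$$

The function $\bar u$ is supported on vectors with $\Omega(k/t^2)$ ones. These are the rare samples of Section 1.2. The proof is in Appendix C.

### 3.2 A truncated tensor power

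One block saves a factor of order $\sqrt k$, but only when $\epsilon$ is exponentially small in $k$. We use many blocks of a fixed size to make the saving polynomial in $1/\epsilon$.

Fix $\beta\in(0,1/4]$ and an integer $t\ge1$. Let $k=2^b$ be the least power of two with

$$k\ge(50t^2)^{2/\beta}.\tag{9}$$

For an integer $s\ge1$, put $H=k^s$. Under the *reference law* $P_0$, the vector $z=(z^1,\dots,z^s)$ consists of $s$ independent blocks as in Lemma 3.1. Independently, $y=(y_c)_{c\in[k]^s}$ consists of $H$ uniform signs.

Let $F(z)=z^1\otimes\cdots\otimes z^s$. Define $P_\kappa$ by its density with respect to $P_0$:

$$\frac{dP_\kappa}{dP_0}=\prod_{c}\big(1+\kappa F_c(z)y_c\big).$$

Thus $y_c$ has mean $\kappa$ when $z^1_{c_1}=\dots=z^s_{c_s}=1$, and mean zero otherwise.

**Theorem 3.1 (A bias that is cheap to hide).** *For every $\epsilon\in(0,H^{-2k}]$, there are $\kappa\in(0,1/3]$ and $f(z,y)=\sum_cf_c(z)y_c$ such that:*

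1. *each $f_c$ has order at least $\beta st$, and $\sum_c|f_c(z)|\le H^{1-k}$ for all $z$;*
2. *the distribution $Q=(1+f)P_0$ satisfies $\mathsf{TV}(Q,P_\kappa)\le\epsilon$;*
3. *$\mathsf{TV}(P_\kappa,P_0)\ge\Gamma:=\frac12\epsilon H^{1/2-\beta}$.*

*Proof.* Expand $F=\bigotimes_l\big(u(z^l)+\bar u(z^l)\big)$. Each term is indexed by the set $J\subseteq[s]$ of factors in which $u$ is chosen. Let $U$ be the sum of the terms with $|J|\ge\beta s$, and let $V=F-U$.

Condition on fewer than $\beta st$ coordinates of $z$. For each term of $U$, some block in $J$ has fewer than $t$ conditioned coordinates. The blocks are independent, so that term has conditional mean zero. Hence $U$ has order at least $\beta st$. It also satisfies

$$\|U\|_1\le(9k^k)^s\le H^{k+1/2}.$$

We have $\mathbb E\|z^l\|_2\le1$ and $\rho\le1$, so $\mathbb E\|u\|_2\le2$. Consequently,

$$\mathbb E\|V\|_2\le\sum_{|J|<\beta s}2^{|J|}\rho^{s-|J|}\le\Delta:=3^s\rho^{(1-\beta)s}.$$

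Set $\kappa=\epsilon/\Delta$ and $f_c=\kappa U_c$. Since $\Delta\ge H^{-1/2}$, we have $\kappa\le\epsilon\sqrt H\le1/3$. This proves the first claim, which also shows that $Q$ is a probability distribution.

For the second claim, fix $z$ and consider the remainder

$$\prod_c(1+\kappa F_cy_c)-1-\kappa\langle F,y\rangle.$$

Its second moment over $y$ is at most $e^{\kappa^2H}-1-\kappa^2H\le(\kappa^2H)^2$. Also, $\mathbb E_y|\langle V,y\rangle|\le\|V\|_2$. Therefore

$$2\,\mathsf{TV}(Q,P_\kappa)\le\kappa\Delta+\kappa^2H\le\epsilon+\epsilon^2H^2\le2\epsilon.$$

For the third claim, consider the event that every block contains exactly one $1$. Its probability is $(1-1/k)^{(k-1)s}\ge e^{-s}$. On this event exactly one sign is biased, so

$$\mathsf{TV}(P_\kappa,P_0)\ge\frac{\kappa}{2}e^{-s}=\frac\epsilon2\big(3e\rho^{1-\beta}\big)^{-s}.$$

By (9), $3e\rho^{1-\beta}\le50t^2k^{-(1-\beta)/2}\le k^{-1/2+\beta}$, which completes the proof. ∎

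## 4 Designing hard networks

It remains to hide $z$ from the learner. Fix a rational $\eta\in(0,1/2)$ and an integer $T\ge1$, and set $\beta=\eta/2$. In (9), $b=O(\log t)$ for fixed $\beta$. For any constant $C_0$, we can therefore fix $t$ so that

$$\beta t\ge C_0\,bT.\tag{10}$$

### 4.1 The parity network

Let $E=[s]\times[k]\times[b]$, and let $n$ be a power of two. Each position $e\in E$ holds an independent uniform *literal* $(i_e,\xi_e)\in[n]\times\{\pm1\}$.

The network has two layers. For each $(l,j)\in[s]\times[k]$, a root holds the $b$ literals at positions $(l,j,\cdot)$. For each $c\in[k]^s$, a binary leaf $y_c$ has parents $(1,c_1),\dots,(s,c_s)$. There are $ks+H\le2H$ nodes, and the table size is

$$m=ks(2n)^b+2H(2n)^{bs}.$$

A secret $\sigma\in\{\pm1\}^{E\times[n]}$ determines

$$\zeta_e=\xi_e\,\sigma_{e,i_e},\qquad z^l_j=\mathbf 1\{\zeta_e=1\text{ for all }e=(l,j,\cdot)\}.$$

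Let $\mathsf U$ be the uniform distribution on all nodes. For every $\sigma$, the pair $(z,y)$ has law $P_0$ under $\mathsf U$. Define

$$P_\sigma=\prod_c(1+\kappa F_cy_c)\cdot\mathsf U,\qquad Q_\sigma=(1+f)\cdot\mathsf U.$$

Since $F_c$ depends only on the parents of $y_c$, both $P_\sigma$ and $\mathsf U$ are networks on this graph. Theorem 3.1 gives

$$\mathsf{TV}(Q_\sigma,P_\sigma)\le\epsilon,\qquad\mathsf{TV}(P_\sigma,\mathsf U)\ge\Gamma.\tag{11}$$

Expand $f_c=\sum_{I\subseteq E}\hat f_c(I)\zeta_I$, where $\zeta_I=\prod_{e\in I}\zeta_e$. Then

$$\hat f_c(I)=0\ \text{ if }|I|<\beta st,\qquad 2^{|E|/4}\sum_{c,I}|\hat f_c(I)|\le1.\tag{12}$$

The first statement holds because such a set $I$ touches fewer than $\beta st$ coordinates of $z$. For the second, note that $2^{|E|}=H^k$. By Cauchy–Schwarz and Parseval, the left side is at most $H^{k/4}\cdot H\cdot H^{k/2}\cdot H^{1-k}\le1$.

### 4.2 Application to polynomial-time learners

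We use the sparse learning parity with noise assumption, also known as hardness of random noisy XOR (Feige, 2002; Alekhnovich, 2003; Applebaum et al., 2010).

A *$p$-sparse LPN sample* on $n'$ variables consists of a uniform $p$-subset of the variables and a label. In the planted case, the label is the product of the corresponding entries of a fixed uniform secret in $\{\pm1\}^{n'}$, flipped with probability $1/4$. In the null case, the label is uniform.

**Assumption 4.1 (Sparse LPN).** *There is $c_0\in(0,1/2)$ such that the following holds for every sufficiently large constant $p$. No randomized polynomial-time algorithm, given $(n')^{c_0p}$ samples, identifies each case with probability at least $3/4$ for all large $n'$.*

The assumption is commonly conjectured for every $c_0<1/2$, and is supported by sum-of-squares lower bounds (Kothari et al., 2017).

**Theorem 4.1 (The exponent $1/2$ is optimal).** *Under Assumption 4.1, for every $\eta>0$ and $T\ge1$ there is $K$ with the following property. Fix any sufficiently large $d$ and any rational $\epsilon\in(0,d^{-K}]$. No algorithm that uses $O(m^T)$ samples and $\mathrm{poly}(m)$ time learns all $d$-node networks to error $\epsilon\,d^{1/2-\eta}$.*

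The constants in the sample and time bounds may depend arbitrarily on $d$ and $\epsilon$. The table size $m$ grows through the alphabets of the roots.

*Proof.* Let $\nu=\lceil2/c_0\rceil$, choose $C_0=2\nu^2$ in (10), and set $K=2k$. Take the largest $s$ with $2k^s\le d$, and pad the parity network to $d$ nodes with isolated fair bits. Then $\epsilon\le H^{-2k}$ and $H\ge d/(2k)$. For large $d$, the assumed error is therefore at most $\Gamma/4$.

Set $a=2bsT$ and $p=\nu a$. By (10), $\beta st\ge\nu p$. We use the learner to solve $p$-sparse LPN. In what follows, $d$, $\epsilon$ and all the parameters above are constants, while the number of variables $n'$ grows.

*Obtaining longer parities.* Let $n$ be the largest power of two with $|E|n+a\le n'$, so that $n=\Theta(n')$. Identify $|E|n$ of the variables with $E\times[n]$, and call $a$ further variables *anchors*. We try all $2^a$ guesses for the secret on the anchors.

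Let $I\subseteq E$ satisfy $p-a\le|I|\le p$. Wait for a sample consisting of the first $p-|I|$ anchors and one variable $(e,i_e)$ for each $e\in I$. This takes $O(n^a)$ samples in expectation. Multiply its label by the guessed values of those anchors. The indices $i_e$ are independent and uniform. In the planted case with the correct guess, the resulting label has conditional mean $\frac12\prod_{e\in I}\sigma_{e,i_e}$.

Now let $|I|\ge\nu p$, and put $q(I)=\lceil|I|/p\rceil\ge\nu$. Then $q(I)(p-a)\le|I|\le q(I)p$, so $I$ can be partitioned into $q(I)$ sets with sizes in $[p-a,p]$. Multiplying their labels gives a sign $Y$ with conditional mean

$$2^{-q(I)}\prod_{e\in I}\sigma_{e,i_e}.$$

Note that $q(I)\le|E|/p+1\le|E|/4$.

*Generating a network sample.* Choose a pair $(c,I)$ with probability $2^{q(I)}|\hat f_c(I)|$. By (12), these probabilities sum to at most one, and only sets with $|I|\ge\nu p$ occur. With the remaining probability, output a sample from $\mathsf U$.

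Given $(c,I)$, obtain $(i_e)_{e\in I}$ and $Y$ as above. Draw the other indices, all signs $\xi_e$, and all remaining nodes except $y_c$ uniformly. Set

$$y_c=\operatorname{sign}(\hat f_c(I))\;Y\prod_{e\in I}\xi_e.$$

In the planted case with the correct guess, this component has density

$$1+2^{-q(I)}\operatorname{sign}(\hat f_c(I))\,\zeta_Iy_c$$

with respect to $\mathsf U$. The mixture is therefore exactly $Q_\sigma$. In the null case, it is exactly $\mathsf U$ for every guess.

*Distinguishing the cases.* Run the learner on independent samples generated in this way. The joint domain of the network has size $\mathrm{poly}(n)$. By drawing polynomially many samples from $\hat P$, we can thus estimate $\mathsf{TV}(\hat P,\mathsf U)$ to within $\Gamma/8$ with probability $1-o(1)$.

Suppose the learner succeeds. In the null case, this distance is at most $\Gamma/4$. In the planted case with the correct guess, it is at least $3\Gamma/4$ by (11). We compare the estimate with $\Gamma/2$, and use a constant number of repetitions to reduce the error probability for each guess below $2^{-a}/10$. We declare "planted" if any guess exceeds the threshold.

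The expected number of LPN samples used is $O(m^Tn^a)=O(n^{3a/2})$. We have $(n')^{c_0p}\ge n^{2a}$ samples available, so by Markov's inequality we run out with probability $o(1)$. Since $p$ is large when $d$ is large, this contradicts Assumption 4.1. ∎

The large alphabets can be exchanged for additional nodes.

**Corollary 4.1 (Binary networks of degree three).** *Under Assumption 4.1, for every $T$ there is $\gamma>0$ such that the following holds for every sufficiently small fixed rational $\epsilon$. No polynomial-time algorithm using $O(m^T)$ samples learns all binary networks of maximum degree three to error $\epsilon^{1-\gamma}$.*

*Proof.* Split each root of the parity network into fair bits, and copy these bits along binary trees. For each leaf $c$ and parent configuration $\pi$, use a chain of deterministic two-input gates to test whether the parents equal $\pi$. End the chain with a node that follows row $(c,\pi)$ if the test succeeds, and equals $+1$ otherwise.

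The new graph is binary, has maximum degree three, and does not depend on $\sigma$. Its table size is $O(m\log m)$. Samples are converted by an efficient injective map with an efficient left inverse. A learner for the new graph therefore gives a learner for the parity network with the same error and $O(m^{2T})$ samples.

Apply the proof of Theorem 4.1 with sample exponent $2T$, with $\eta=1/4$, and with $d=\lfloor\epsilon^{-1/K}\rfloor$. For small $\epsilon$, we have $\epsilon d^{1/4}\ge\epsilon^{1-1/(5K)}$. ∎

### 4.3 Application to statistical query learners

For SQ learners no assumption is needed. The hard networks can also be taken binary and balanced.

**Theorem 4.2 (SQ lower bounds).** *For every $\eta>0$ and $T\ge1$, there is $K$ such that the following hold for binary networks with all table entries in $[1/3,2/3]$.*

*(a) For infinitely many $d$, there are a $d$-node graph with table size $m\le d^K$ and a level $\epsilon\in[1/m,1/d]$ for which no SQ learner making $m^T$ queries of tolerance $m^{-T}$ achieves error $\epsilon\,d^{1/2-\eta}$.*

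*(b) Let $\alpha$ be sufficiently small, let $\epsilon\le\alpha^K$, and let $d\ge1/\epsilon$. There is a $d$-node graph on which no SQ learner making $d^T$ queries of tolerance $d^{-T}$ achieves error $\epsilon\,\alpha^{-1/2+\eta}$. This holds even if every parent configuration is promised to have probability at least $\alpha$.*

We use the following standard second-moment argument (cf. Blum et al., 1994).

**Lemma 4.1.** *Suppose a family $(P_\sigma,Q_\sigma)$ satisfies (11), and that for uniform $\sigma$ and every $|\phi|\le1$,*
$$\mathbb E_\sigma\big(\mathbb E_{Q_\sigma}[\phi]-\mathbb E_{\mathsf U}[\phi]\big)^2\le\chi.$$
*If $q\chi/\tau^2<1/3$, then no learner making $q$ queries of tolerance $\tau$ has error less than $\Gamma/2$ on $\mathsf U$ and on every $P_\sigma$.*

*Proof.* Let the oracle answer $\mathbb E_{\mathsf U}[\phi]$ whenever this is allowed. On input $\mathsf U$, a correct learner's output is at distance less than $\Gamma/2$ from $\mathsf U$ with probability at least $2/3$. Such an output fails for every $P_\sigma$. By Markov's inequality, the run on $Q_\sigma$ for random $\sigma$ differs from this run with probability at most $q\chi/\tau^2$. Hence the learner fails with probability greater than $1/3$ for some $\sigma$. ∎

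*Proof of Theorem 4.2.* Choose $C_0=13$ in (10), and let $K=4bk$.

*(a)* Use the parity network with $n=k^{2k}$ and $\epsilon=H^{-2k}=n^{-s}$, and split each root into bits. For large $s$,

$$H\le d\le2H,\qquad 1/\epsilon\le m\le n^{2bs}=H^{K}.$$

The difference $\mathbb E_{Q_\sigma}[\phi]-\mathbb E_{\mathsf U}[\phi]$ is a multilinear polynomial in $\sigma$. Each $I\subseteq E$ contributes $n^{|I|}$ monomials $\prod_{e\in I}\sigma_{e,i_e}$, each with a coefficient of magnitude at most $n^{-|I|}\sum_c|\hat f_c(I)|$. All these monomials are distinct. By Parseval and (12), the mean square is at most

$$\sum_In^{-|I|}\Big(\sum_c|\hat f_c(I)|\Big)^2\le n^{-\beta st}\le m^{-4T}.$$

For large $s$ we have $\epsilon d^{1/2-\eta}<\Gamma/2$, so Lemma 4.1 applies.

*(b)* Here we hide the locations of the relevant roots. Let $s=\lfloor\log_k(1/\alpha)\rfloor$ and $n=\lfloor d^{1/(2s)}\rfloor$. Then

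$$\frac1{k\alpha}\le H\le\frac1\alpha,\qquad\epsilon\le H^{-2k},\qquad n\ge k^k,\qquad n^{2s}\le d\le n^{3s}.$$

For each $(l,j,i)\in[s]\times[k]\times[n]$, create a group of $b$ fair root bits. For each choice of one group from every level $l\in[s]$, create a leaf whose parents are those $bs$ bits. There are $bskn+(kn)^s\le n^{2s}$ nodes, and we pad to $d$ with isolated fair bits. Every parent configuration has probability at least $1/H\ge\alpha$.

A secret $\sigma\in[n]^{[s]\times[k]}$ selects the groups $(l,j,\sigma_{l,j})$. Let $z^l_j$ indicate that the selected group consists entirely of ones. Let $y_c$ be the leaf attached to the groups $(l,c_l,\sigma_{l,c_l})$ for $l\in[s]$. Under the uniform law $\mathsf U$, the pair $(z,y)$ again has law $P_0$. Define $P_\sigma$ and $Q_\sigma=(1+f^\sigma)\mathsf U$ by the same densities as before, so that (11) holds.

Suppose $\sigma$ and $\sigma'$ agree in fewer than $\beta st$ places. Condition on all leaves and on the groups selected by $\sigma'$. This fixes $f^{\sigma'}$, but fixes fewer than $\beta st$ coordinates of the vector $z$ defined by $\sigma$. By Theorem 3.1, $\mathbb E_{\mathsf U}[f^\sigma f^{\sigma'}]=0$.

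For each $\sigma$, the fraction of $\sigma'$ with at least $\beta st$ agreements is at most

$$2^{ks}n^{-\beta st}\le n^{s-\beta st}\le d^{-4T}.$$

The Gram matrix of the functions $f^\sigma$ has entries bounded by one. Its operator norm is therefore at most $d^{-4T}$ times the number of secrets. This gives $\mathbb E_\sigma(\mathbb E_{\mathsf U}[\phi f^\sigma])^2\le d^{-4T}$ for all $|\phi|\le1$. For small $\alpha$ we have $\epsilon\alpha^{-1/2+\eta}<\Gamma/2$, and Lemma 4.1 completes the proof. ∎

## 5 Conclusion

For Bayesian networks with a known graph and arbitrary tables, efficient algorithms amplify the corruption level by a factor $d^{1/2\pm o(1)}$, whereas unrestricted algorithms lose only a constant. The upper bound is proper and tolerates adaptive corruption. The lower bounds apply to improper learners and oblivious corruption, in the SQ model or under sparse LPN.

Our lower bounds concern corruption levels that are polynomially small in $1/d$ or in $\alpha$. The degree of this polynomial depends on $\eta$ and on the learner's exponent $T$. They therefore rule out dimension-free error $\epsilon^{1-o(1)}$, but not a weaker dimension-free guarantee such as $O(\sqrt\epsilon)$. Whether such a guarantee is achievable for all networks remains open.

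## A Connections with earlier literature

**Autoregressive models.** A Bayesian network is an autoregressive model of length $d$. Rohatgi et al. (2025) study misspecified autoregressive linear models in squared Hellinger distance. They obtain an efficient approximation factor $\tilde O(d)$, and conditionally rule out factors $\exp((\log d)^{1-\Omega(1)})$.

For binary models with bounded parameters and features, Jiang et al. (2026) achieve the factor $O(\sqrt d)$ and prove matching hardness for proper learners. Under $\epsilon$-contamination, such a guarantee gives total variation error $O((\epsilon\sqrt d)^{1/2})$. Up to logarithms, Theorem 2.2 gives the square of this bound for tables. Our lower bounds allow improper learners, but concern total variation. They do not imply the corresponding statement in squared Hellinger distance.

**Algorithmic tools.** Cheng et al. (2018) use centered row statistics of the kind we call residuals. Semidefinite relaxations for bounded test vectors appear in learning from untrusted batches (Jain and Orlitsky, 2020; Chen et al., 2020), a problem introduced by Qiao and Valiant (2018).

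In that problem, an error in the current estimate shifts every clean batch equally. Here the shift $D(x)$ depends on the sample and can be heavy-tailed. The comparison weights in Theorem 2.1 address this difficulty.

**Lower bound tools.** Hiding a moment-matched distribution is the approach of Diakonikolas et al. (2017). Daniely (2016) derives hardness of improper learning from random XOR. Lemma 3.1 uses the symmetrization of Minsky and Papert (1969) and quadratically spaced interpolation points, as in the dual polynomial for OR of Špalek (2008). Splitting a tensor power according to the number of factors of each type is a device from matrix rigidity (Alman, 2021).

## B Proofs for Section 2

### B.1 Proof of Lemma 2.1

Write $P=P_{\theta^*}$ and $D_j=\sum_{j'\le j}\|\delta_{j'}\|_1$. The quantity $D_j$ is determined by $x_1,\dots,x_{j-1}$. Let $\tilde P$ generate node $j$ using $\theta$ if $D_j\le1$, and using $\theta^*$ otherwise. Coupling $P$ and $\tilde P$ one node at a time gives

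$$\mathsf{TV}(P,\tilde P)\le\tfrac12\,\mathbb E_P\sum_j\|\delta_j\|_1\mathbf 1\{D_j\le1\}\le\tfrac12\,\mathbb E_P[\min(1,D)].$$

The laws $\tilde P$ and $P_\theta$ agree on $\{D\le1\}$. Hence

$$\mathsf{TV}(\tilde P,P_\theta)\le\tilde P(D>1)\le P(D>1)+\mathsf{TV}(P,\tilde P).$$

The triangle inequality and $P(D>1)\le\mathbb E_P[\min(1,D)]$ give the result. ∎

### B.2 Proof of Lemma 2.2

Under $P_{\theta^*}$, the vectors $r_j^*$ are martingale differences. Thus $\mathbb E[r^*]=0$ and $\mathbb E[A^*]=0$. All entries of $r^*$ and $A^*$ lie in $[-1,1]$. Hoeffding's inequality at accuracy $\epsilon/m^2$, with a union bound over the entries, gives the first property.

For the second, we use the following inequality of Pinelis (1994, Theorem 3.5). If a martingale in a Hilbert space starts at zero and has $d$ increments of norm at most $2$, then its final norm exceeds $a$ with probability at most $2e^{-a^2/(8d)}$. For fixed $M$, this gives

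$$\Pr(\|r^*\|_M>\lambda/2)\le\epsilon/(2d).$$

Take a subset of $\mathcal M$ of size at most $(2d+1)^{m^2}$ that approximates every element entrywise to within $1/d$. By Hoeffding's inequality and a union bound, the empirical frequency of $\|r^*\|_M>\lambda/2$ is at most $\epsilon/d$ for every matrix in this subset. Passing to the approximating matrix changes $\|r^*\|_M^2$ by at most $4d\le\frac34\lambda^2$. The second property follows.

For the third, $\min(1,D)$ is bounded by one and is $1$-Lipschitz in $\theta$ for the $\ell_1$ norm. Apply Hoeffding's inequality at accuracy $\epsilon/3$ on an $(\epsilon/3)$-net of the tables, which has size $O(m/\epsilon)^m$. Since $d\le m$, the stated sample size suffices for all three arguments. ∎

## C Proof of Lemma 3.1

Let $W\sim\mathrm{Binomial}(k-1,1/k)$, and set

$$\ell=\lfloor(k-1)/t^2\rfloor\ge k/(2t^2)\ge18.$$

Let $L_1,\dots,L_t$ be the Lagrange basis polynomials for the points $a_i=i^2\ell\le k-1$. We have

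$$|L_i(0)|=\prod_{j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(t!)^2}{(t-i)!\,(t+i)!}\le2.$$

Since $|1-a|\le e^a$ for $a\ge0$, it follows that for $x\ge0$,

$$|L_i(x)|=|L_i(0)|\prod_{j\ne i}\Big|1-\frac x{j^2\ell}\Big|\le2e^{2x/\ell}.$$

Also, $\mathbb E[e^{2W/\ell}]\le\exp(e^{2/\ell}-1)\le2$. The numbers $c_i=\mathbb E[L_i(W)]$ therefore satisfy $|c_i|\le4$.

Define $\psi(a_i)=c_i/\Pr(W=a_i)$, and let $\psi$ vanish elsewhere. For every polynomial $q$ of degree less than $t$, interpolation gives

$$\mathbb E[\psi(W)q(W)]=\sum_ic_i\,q(a_i)=\mathbb E[q(W)].\tag{13}$$

Writing $|z|$ for the number of ones in $z$, set

$$\bar u(z)=\psi(|z|-1)\,z,\qquad u(z)=z-\bar u(z).$$

Let $\phi$ depend on fewer than $t$ coordinates. Given $z_j=1$, the variable $|z|-1$ has the law of $W$. By symmetrization, $\mathbb E[\phi\mid z_j=1,|z|]$ is a polynomial of degree less than $t$ in $|z|-1$. Equation (13) then gives $\mathbb E[u_j\phi]=0$, so $u$ has order at least $t$.

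For the expected norm, write $\sqrt{|z|}=\sum_jz_j/\sqrt{|z|}$ for $z\ne0$, and use $\sum_j\Pr(z_j=1)=1$. This gives

$$\mathbb E\|\bar u\|_2=\mathbb E\frac{|\psi(W)|}{\sqrt{W+1}}=\sum_i\frac{|c_i|}{\sqrt{a_i+1}}\le\frac{4t}{\sqrt\ell}\le\frac{6t^2}{\sqrt k}.$$

Finally, every value of $W$ has probability at least $k^{-(k-1)}$. Hence $\|\bar u\|_1\le4k^k$ and $\|u\|_1\le5k^k$. ∎
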